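# Approximating the Maximum Volume Ellipsoid Inscribed in a Polytope by Randomized Low-Rank Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal P\subset\mathbb R^d$ be a polytope given by $m$ linear inequalities, together with an interior point about which $\mathcal P$ has asymmetry $\alpha$. For $\eta\in(0,1]$, we give a randomized first-order algorithm that finds an ellipsoid in $\mathcal P$ whose volume is within a factor $1+\eta$ of the maximum. Its answer is always correct, and its expected number of operations in the real number model is $O(md^2(\log\alpha+\eta^{-1/2})\log^4(m/\eta))$. Central symmetry is not assumed. For fixed $\eta$ and polynomially bounded $\alpha$, this is, up to logarithms, the cost of checking in the usual way that a given ellipsoid lies in $\mathcal P$. Earlier bounds, which depend only logarithmically on $\eta$, are of order $m^{3.5}$ or $md^4+d^6$ with standard matrix multiplication. As a special case, we approximate the minimum volume ellipsoid enclosing $m$ points within the same bound without the term $\log\alpha$. Up to logarithms, this improves the bounds of Khachiyan, of Kumar and Yıldırım, and of Todd and Yıldırım by a factor $d/\sqrt\eta$. With $\eta^{-1}$ in place of $\eta^{-1/2}$, we also obtain core sets of size $O(d^2/\eta)$ for both problems.

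**Keywords:** John ellipsoid, Löwner ellipsoid, first-order methods, core sets, randomized algorithms.

## 1 Introduction

Let
$$\mathcal P:=\{x\in\mathbb R^d:\langle a^i,x\rangle\le b_i,\ i=1,\dots,m\}$$
be bounded, with $d\ge2$ and every $a^i\neq0$, and let an interior point $x^0$ be given. The *asymmetry* of $\mathcal P$ about $x^0$ is the least $\alpha\geq 1$ with $x^0-\mathcal P\subseteq\alpha(\mathcal P-x^0)$. Under the customary assumption that $\mathcal P$ lies between balls of radii $1$ and $\varrho$ about $x^0$, we have $\alpha\le\varrho$.

Our subject is the maximum volume inscribed ellipsoid $\mathrm{MVIE}(\mathcal P)$. Its dilation by the factor $d$ contains $\mathcal P$ (John [8]), and its center is the query point in the method of inscribed ellipsoids (Tarasov, Khachiyan, and Erlikh [21]). We call an ellipsoid $\mathcal E$ a *$(1+\eta)$-approximation* of $\mathrm{MVIE}(\mathcal P)$ if
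$$\mathcal E\subseteq\mathcal P,\qquad \mathrm{Vol}(\mathrm{MVIE}(\mathcal P))\le(1+\eta)\,\mathrm{Vol}(\mathcal E).$$
Approximations of the minimum volume enclosing ellipsoid $\mathrm{MVEE}(\mathcal A)$ of a finite set $\mathcal A$ are defined analogously.

The enclosing problem reduces to the inscribed problem for a centrally symmetric polytope (Khachiyan and Todd [10]), and this special case has good first-order algorithms. Up to logarithmic terms, the methods of Khachiyan [9], Kumar and Yıldırım [11], and Todd and Yıldırım [22] take $O(d^2/\eta)$ iterations. Each iteration is a rank-one update costing $O(md)$ operations. Todd and Yıldırım also showed that Khachiyan's method is polar to an ellipsoid method for symmetric polytopes.

Cohen, Cousins, Lee, and Yang [4] need only $O(d\eta^{-1}\log m)$ iterations, but each computes all the leverage scores of an $m\times d$ matrix. For very tall matrices, Woodruff and Yasuda [24] reduce this cost by fast rectangular matrix multiplication. Linear rates with data-dependent constants are proved in [1, 26]; see also [15]. All these methods work with ellipsoids whose center is known in advance.

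For a general polytope the center must be found as well, and the known bounds are much larger. Khachiyan and Todd [10] gave an interior-point method, and Nemirovski [18] and Anstreicher [3] improved its complexity to
$$O(m^{3.5}\log(m\varrho/\eta)).\tag{1}$$
The cutting-plane method of Lee, Sidford, and Wong [13], applied in the space of ellipsoids, takes $O(md^4+d^6)$ operations up to logarithms. Zhang and Gao [25] developed practical interior-point algorithms, and Sun [20] has recently studied a polarity process for the problem. It is natural to ask whether the inexpensive iterations and the analysis described in [22] survive on the polar side when symmetry is dropped.

We show that they do, and that far fewer iterations suffice than in Khachiyan's bound. Let $N\le md$ be the number of nonzero entries of the $a^i$. For $\eta\in(0,1]$, our main result (Theorem 5.1) computes a $(1+\eta)$-approximation of $\mathrm{MVIE}(\mathcal P)$ in an expected number
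$$O\!\left(d\,(N+d^2)\,(\log\alpha+\eta^{-1/2})\log^4(m/\eta)\right)\tag{2}$$
of operations. For fixed $\eta$ and polynomially bounded $\alpha$, and ignoring logarithms, this improves both bounds above for all $m$ and $d$. When $m=d^2$, for example, it replaces $d^6$ by $d^4$.

These comparisons use standard matrix multiplication, which is all that our algorithm needs. If the exponent $3.5$ in (1) is lowered to $2.88$ by fast multiplication, (2) is still smaller once $m\ge d^{1.07}$. For very small $\eta$, the methods with logarithmic dependence on $\eta$ remain preferable.

Several ingredients are known. Our potential is the variational form of Lewis's position [14] (see [6] for recent algorithms). With a moving center it is closely related to the barrier of Lee and Sidford [12]. We analyze it in stages that halve the error, as Khachiyan does [9]. Interleaving descent steps with rank-one corrections of the metric appears in Dunagan and Harvey [5] and in Vladu [23]. The use of random signs to make inner products uniformly small is familiar from Ailon and Chazelle [2].

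Two observations lead to (2). First, the error in the logarithm of the volume is bounded by the smoothing error plus the *squares* of the residuals in John's conditions, once those residuals are moderately small. Second, a rank-one update with one random factor changes every constraint only slightly. It therefore admits a much longer step than an update along a constraint normal.

Section 2 introduces the potential and the approximate optimality conditions. Section 3 studies single steps. Section 4 presents the basic algorithm, whose cost is proportional to $1/\eta$, and derives core sets. Section 5 accelerates it, and Section 6 lists open questions.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal B$ for the unit ball. The matrix $A$ has rows $(a^i)^T$. Logarithms are natural unless a base is shown, and $L:=\log m$. Since $m\ge d+1\ge3$, we have $L>1$. An *operation* is an arithmetic operation or comparison of real numbers, a square root, an exponential, a logarithm, or a uniform random draw. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

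## 2 Preliminaries and Formulations

A *pair* $(B,c)$ consists of a nonsingular $d\times d$ matrix and an interior point of $\mathcal P$. It represents the ellipsoid $\mathcal E(B,c):=c+B\mathcal B$. Put
$$s_i:=b_i-\langle a^i,c\rangle,\qquad v^i:=B^Ta^i/s_i,\qquad r_i:=\|v^i\|,\qquad u^i:=v^i/r_i .$$
In the *local coordinates* $x=c+By$, the ellipsoid is $\mathcal B$ and the polytope is $\{y:\langle v^i,y\rangle\le1\text{ for all }i\}$. Thus $\mathcal E(B,c)\subseteq\mathcal P$ exactly when all $r_i\le1$. The pair is *normalized* if $\max_i r_i=1$, which can be arranged by scaling $B$.

For $1\le p\le\infty$, define
$$\Phi_p(B,c):=d\log\|r\|_p-\log|\det B|,\qquad \Delta_p:=dL/p .$$
The potential $\Phi_p$ is invariant under scaling of $B$. Let $\Phi^*:=\min\Phi_\infty$. For a normalized pair, $\Phi_\infty-\Phi^*$ is the logarithm of $\mathrm{Vol}(\mathrm{MVIE}(\mathcal P))/\mathrm{Vol}(\mathcal E(B,c))$. Comparing norms gives
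$$\Phi^*\le\Phi_\infty\le\Phi_{2p}\le\Phi_p\le\Phi_\infty+\Delta_p.\tag{3}$$

Given a normalized pair and weights $w\ge0$ with $\sum_i w_i=d$, set
$$S:=\sum_i w_iu^i(u^i)^T,\qquad G:=S-I,\qquad g:=\sum_iw_iv^i,$$
$$R:=\sum_iw_iv^i(v^i)^T,\qquad D:=\sum_iw_i(1-r_i).$$
Note that $\operatorname{tr}S=d$, so $\|S\|\ge1$. John's theorem [8] says that an optimal normalized pair has weights with $G=0$, $g=0$, and $D=0$. We need a quantitative converse.

**Lemma 2.1** *Suppose that $\|G\|\le1/4$, $\|g\|\le1/4$, and $R\succeq I/2$. If an ellipsoid $\mathcal E'$ satisfies those inequalities of $\mathcal P$ for which $w_i>0$, then*
$$\log\frac{\mathrm{Vol}(\mathcal E')}{\mathrm{Vol}(\mathcal E(B,c))}\le12D+22\|g\|^2+4\|G\|_F^2 .$$

*Proof.* Let $h:=R^{-1}g$ and $\zeta:=\langle g,h\rangle=h^TRh$. Then $\|h\|\le1/2$ and $0\le\zeta\le2\|g\|^2$. The weights $\pi_i:=w_i(1-\langle v^i,h\rangle)$ satisfy
$$w_i/2\le\pi_i\le3w_i/2,\qquad\sum_i\pi_iv^i=0,\qquad\sum_i\pi_i=d-\zeta .$$
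Put $T:=\sum_i\pi_ir_iu^i(u^i)^T$. Since $r_i\ge r_i^2$, we have $T\succeq R/2\succeq I/4$.

In local coordinates, write $\mathcal E'=y+H\mathcal B$ with $H$ symmetric positive definite. Whenever $w_i>0$ we have $\langle v^i,y\rangle+\|Hv^i\|\le1$. Also $\|Hv^i\|\ge r_i\langle u^i,Hu^i\rangle$. Summing with the weights $\pi_i$ gives $\operatorname{tr}(HT)\le d$. By the arithmetic–geometric mean inequality, $\log\det H\le-\log\det T$.

For $x\ge1/4$ we have $x-1-\log x=\int_1^x(t-1)t^{-1}dt\le2(x-1)^2$. Hence
$$-\log\det T\le\operatorname{tr}(I-T)+2\|T-I\|_F^2\le\operatorname{tr}(I-T)+4\|G\|_F^2+4\|S-T\|_F^2.\tag{4}$$
The trace equals $\zeta+\sum_i\pi_i(1-r_i)\le\zeta+\frac32D$.

Next, $M:=S-T=\sum_iw_i\theta_iu^i(u^i)^T$, where $\theta_i:=1-r_i+r_i\langle v^i,h\rangle$. We have $\sum_iw_i\theta_i^2\le2D+2\zeta$. By the Cauchy–Schwarz inequality,
$$\|M\|_F^4=\Big(\sum_iw_i\theta_i\langle u^i,Mu^i\rangle\Big)^2\le(2D+2\zeta)\sum_iw_i\|Mu^i\|^2\le(2D+2\zeta)\|S\|\,\|M\|_F^2 .$$
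Thus $\|M\|_F^2\le\frac52(D+\zeta)$, and the right-hand side of (4) is at most $\frac{23}2D+11\zeta+4\|G\|_F^2$. $\square$

Unless stated otherwise, we use the weights
$$w_i:=d\,r_i^p\Big/\sum_jr_j^p,\qquad p\ge32L.\tag{5}$$
A normalized pair satisfies the *$p$-approximate optimality conditions* if
$$\|G\|\le1/4,\tag{6a}$$
$$\|g\|^2\le\min\{1/16,\Delta_p\},\tag{6b}$$
$$\|G\|_F^2\le\Delta_p.\tag{6c}$$

**Lemma 2.2** *The weights (5) satisfy $D\le\Delta_p$. If (6) holds, then $\Phi_\infty-\Phi^*\le38\Delta_p$ and $\Phi_p-\Phi^*\le39\Delta_p$.*

*Proof.* Normalization gives $w_i/d\le r_i^p$. Since the entropy of $w/d$ is at most $L$,
$$D\le-\sum_iw_i\log r_i\le-\frac1p\sum_iw_i\log(w_i/d)\le\Delta_p .$$
The indices with $r_i^2<3/4$ have total weight at most $md(3/4)^{16L}\le m^{-2.6}\le1/12$. So (6a) implies $R\succeq\frac34(S-\frac1{12}I)\succeq\frac12I$. Now apply Lemma 2.1 and (3). $\square$

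## 3 Translations and Rank-One Steps

Suppose $w\ge0$, $\sum_iw_i=d$, and $p\delta_i\le1$ for all $i$. From $\log x\le x-1$, and from $e^x\le1+x+x^2$ for $x\le1$, we obtain
$$\frac dp\log\Big(\sum_i\frac{w_i}de^{p\delta_i}\Big)\le\sum_iw_i(\delta_i+p\delta_i^2).\tag{7}$$
If a step multiplies each $r_i$ by at most $e^{\delta_i}$, then (7) bounds the increase in $d\log\|r\|_p$. We shall also use $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. Throughout this section, $(B,c)$ is normalized.

The *translation step* replaces $c$ by
$$c-\frac{Bg}{4p\max\{1,\|g\|\}}.\tag{8}$$

**Lemma 3.1** *The point (8) is interior to $\mathcal P$. If $\|G\|\le1/4$, the step decreases $\Phi_p$ by at least $\min\{1,\|g\|^2\}/(8p)$.*

*Proof.* We may assume $g\ne0$. Put $t:=\min\{1,\|g\|\}/(4p)$ and $x_i:=-t\langle v^i,g\rangle/\|g\|$, so that $|x_i|\le t$. The slack $s_i$ is multiplied by $1-x_i>0$. We can therefore use (7) with $\delta_i=x_i+x_i^2$. Since $\sum_iw_ix_i=-t\|g\|$ and $\sum_iw_ix_i^2\le\frac54t^2$, the change in $\Phi_p$ is at most
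$$-t\|g\|+\tfrac54t^2\big(1+p(1+t)^2\big)\le-t\|g\|+2pt^2\le-2pt^2.\qquad\square$$

For a unit vector $\xi$ with $G\xi\ne0$, define
$$\gamma:=\|G\xi\|,\qquad z:=G\xi/\gamma,\qquad\mu:=\max_i|\langle u^i,\xi\rangle| .$$
The *rank-one step along $\xi$ of length $t$* replaces $B$ by $B(I-t\xi z^T)$.

**Lemma 3.2** *If $0<t\le\min\{1/2,1/(2p\mu)\}$, the new matrix is nonsingular and the change in $\Phi_p$ is at most*
$$-t\gamma+2\|S\|\,t^2(1+p\mu^2).$$

*Proof.* The determinant is multiplied by $1-t\langle z,\xi\rangle\ge1/2$, so $-\log|\det B|$ increases by at most $t\langle z,\xi\rangle+t^2$. Each $r_i$ is multiplied by $\|(I-tz\xi^T)u^i\|=\sqrt{1+2\delta_i}\le e^{\delta_i}$, where
$$\delta_i:=-t\langle u^i,\xi\rangle\langle u^i,z-t\xi/2\rangle.\tag{9}$$
Since $\|z-t\xi/2\|\le5/4$, we have $p|\delta_i|\le1$ and
$$\sum_iw_i\delta_i\le-t\,z^TS\xi+\tfrac12t^2\|S\|,\qquad\sum_iw_i\delta_i^2\le\tfrac{25}{16}t^2\mu^2\|S\|.$$
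Now use (7), the identity $z^T(S-I)\xi=\gamma$, and $\|S\|\ge1$. $\square$

The large parameter $p$ enters Lemma 3.2 only together with $\mu$. Along a constraint normal, which is the direction used in Khachiyan's update, $\mu=1$. For a random direction, $\mu^2$ is nearly $d$ times smaller.

**Lemma 3.3** *Let $\xi$ be uniform on $\{\pm d^{-1/2}\}^d$, let $H$ be a symmetric matrix, and let $\mathcal U$ be a set of at most $2m$ unit vectors. Put $\kappa:=\lceil\log_2(2\sqrt d)\rceil$.*

*(a) With probability at least $1/8$, both $\|H\xi\|^2\ge\|H\|_F^2/(4d)$ and $\langle u,\xi\rangle^2\le10L/d$ for all $u\in\mathcal U$.*

*(b) If $H\ne0$, then with probability at least $1/8$, $\|H^\kappa\xi\|\ge\frac12\|H\|\,\|H^{\kappa-1}\xi\|>0$.*

*Proof.* For $Q\succeq0$, the variable $d\,\xi^TQ\xi$ has mean $\operatorname{tr}Q$ and variance $2\sum_{j\ne k}Q_{jk}^2\le2(\operatorname{tr}Q)^2$. By the Paley–Zygmund inequality, it is at least $\frac14\operatorname{tr}Q$ with probability at least $3/16$.

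For (a), take $Q=H^2$. By Hoeffding's inequality, the condition on $\mathcal U$ fails with probability at most $4me^{-5L}\le4/81<1/16$.

For (b), take $Q=ee^T$, where $e$ is a unit eigenvector of $H$ whose eigenvalue has modulus $\|H\|$. With probability at least $3/16$ we get $\|H^\kappa\xi\|\ge\|H\|^\kappa/(2\sqrt d)\ge(\|H\|/2)^\kappa$. The ratios $\|H^j\xi\|/\|H^{j-1}\xi\|$, $j=1,\dots,\kappa$, are nondecreasing by the Cauchy–Schwarz inequality. Their product is $\|H^\kappa\xi\|$, so the last is at least $\|H\|/2$. $\square$

**Remark:** We never form the vectors $v^i$. We store $B$, $c$, the slacks, and the numbers $n_i:=\|B^Ta^i\|^2$, which together determine $r$ and $w$. Then
$$Gx=B^TA^T\operatorname{Diag}(w_i/n_i)ABx-x,\qquad g=B^TA^T(w_i/s_i)_{i=1}^m .$$
A rank-one step multiplies $n_i$ by $1+2\delta_i$, and all the numbers (9) can be found from $AB\xi$ and $ABz$. Hence a product with $G$, either kind of step, and the resulting change in $\Phi_p$ each cost $O(N+d^2)$ operations. Forming $G$ and testing (6) costs $O(d(N+d^2))$ operations. For (6a), we test $\frac14I\pm G$ for positive semidefiniteness by symmetric elimination.

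## 4 The Basic Algorithm

### 4.1 The Initial Ellipsoid

We start from the Dikin ellipsoid at $x^0$. That is, $c=x^0$ and $BB^T=(\sum_ia^i(a^i)^T/s_i^2)^{-1}$. This pair and its numbers $n_i$ can be computed in $O(d(N+d^2))$ operations.

**Lemma 4.1** *The initial pair satisfies $\Phi_\infty-\Phi^*\le d\log(\alpha\sqrt m)$.*

*Proof.* We have $\sum_iv^i(v^i)^T=I$, so all $r_i\le1$. In local coordinates, every $y\in\mathcal P$ satisfies $-\alpha\le\langle v^i,y\rangle\le1$. Therefore $\|y\|^2=\sum_i\langle v^i,y\rangle^2\le m\alpha^2$. $\square$

### 4.2 Statement of the Algorithm

**Algorithm 4.1** Computing a $(1+\eta)$-approximation of $\mathrm{MVIE}(\mathcal P)$.

1. Take the initial pair of Section 4.1 and set $p\leftarrow32L$.
2. Normalize $(B,c)$ and compute the weights (5).
3. With probability $1/d$, test (6). If the test is made and succeeds, then:
   - if $40\Delta_p\le\log(1+\eta)$, output $(B,c)$ and $w$, and stop;
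   - otherwise set $p\leftarrow2p$ and go to step 2.
4. Draw $\xi$ uniformly from $\{\pm d^{-1/2}\}^d$. Form three trial pairs from $(B,c)$, omitting any that is undefined:
   - (i) the rank-one step along $G^{\kappa-1}\xi/\|G^{\kappa-1}\xi\|$ of length $1/(50p)$;
   - (ii) the translation step;
   - (iii) the rank-one step along $\xi$ of length $\min\{\frac12,\frac1{2p\mu},\frac{\gamma}{5(1+p\mu^2)}\}$.
5. Among the current pair and the trial pairs, keep one with the least $\Phi_p$. Go to step 2.

An *iteration* begins with each visit to step 2. A *stage* consists of the iterations with a common value of $p$. The three trials correspond to the three conditions in (6).

### 4.3 Analysis of the Algorithm

**Lemma 4.2** *If (6) fails at the start of an iteration, then with probability at least $1/8$ the iteration decreases $\Phi_p$ by at least*
$$\beta_p:=\frac{\min\{1,d/p\}}{800p}.$$

*Proof.* Suppose first that (6a) fails. By Lemma 3.3(b), with probability at least $1/8$ the direction of trial (i) has $\gamma\ge\|G\|/2>1/8$. Then $\|S\|\le1+\|G\|\le10\gamma$. Since $\mu\le1$ and $t=1/(50p)$, Lemma 3.2 gives a decrease of at least
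$$t\gamma\big(1-20t(1+p)\big)\ge t\gamma/2\ge1/(800p).$$

If (6a) holds and (6b) fails, Lemma 3.1 shows that trial (ii) gives a decrease of at least $\min\{1/16,\Delta_p\}/(8p)\ge\beta_p$.

Finally, suppose that (6a) holds and (6c) fails. By Lemma 3.3(a), with probability at least $1/8$ trial (iii) has $\gamma^2\ge L/(4p)$ and $\mu^2\le10L/d$. Here $\|S\|\le5/4$ and $\gamma\le1/4$, so the step length is below $1/2$. Lemma 3.2 gives a decrease of at least
$$\frac{t\gamma}2=\min\Big\{\frac\gamma{4p\mu},\frac{\gamma^2}{10(1+p\mu^2)}\Big\}\ge\min\Big\{\frac{\sqrt{d/p}}{26p},\frac1{40p(1+10p/d)}\Big\}\ge\beta_p.\qquad\square$$

**Theorem 4.1** *Given $\mathcal P$, an interior point of asymmetry $\alpha$, and $\eta\in(0,1]$, Algorithm 4.1 returns a $(1+\eta)$-approximation of $\mathrm{MVIE}(\mathcal P)$. Its expected number of iterations is*
$$O\big((d+L)\,L\,(\log\alpha+L/\eta)\big),$$
*and its expected number of operations is*
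$$O\big(d\,(N+d^2)(\log\alpha+\eta^{-1})\log^4m\big).\tag{10}$$

*Proof.* The output is normalized and satisfies (6), so Lemma 2.2 proves correctness.

Consider a stage that starts with $\Phi_p-\Phi^*\le\Gamma$. The potential never increases and is at least $\Phi^*$. By Lemma 4.2, the expected number of iterations at which (6) fails is at most $8\Gamma/\beta_p$. Each iteration at which (6) holds ends the stage with probability $1/d$, so the expected number of these is at most $d$.

In the first stage, $\Gamma=O(d(L+\log\alpha))$ by Lemma 4.1 and (3). This stage therefore takes $O((d+L)L(L+\log\alpha))$ expected iterations.

In a later stage, Lemma 2.2 and (3) allow $\Gamma=39\Delta_{p/2}=78\Delta_p$, which gives $O(L(d+p))$ expected iterations. The last value of $p$ is $O(dL/\eta)$, and there are $O(\log(d/\eta))=O(L/\eta)$ stages. Together the later stages take $O(dL^2/\eta)$ expected iterations.

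By the remark in Section 3, the expected cost of an iteration, conditional on the past and including the test, is $O((N+d^2)\log d)$. Since $d+L\le2dL$ and $\log d\le L$, (10) follows. $\square$

In analogy with [11], we call a subset of the inequalities an *$\eta$-core set* if some ellipsoid in $\mathcal P$ is a $(1+\eta)$-approximation of the MVIE of the larger polytope that they define.

**Corollary 4.1** *Under the same assumptions, an $\eta$-core set of $O(d^2/\eta)$ inequalities, with its ellipsoid, can be computed within the expected bound (10).*

*Proof.* Put $\Delta:=\log(1+\eta)/240$. Run Algorithm 4.1 with $(1+\eta)^{1/6}-1$ in place of $\eta$, so that on termination $D$, $\|g\|^2$, and $\|G\|_F^2$ are at most $\Delta$. Draw $k:=\lceil d^2/\Delta\rceil$ independent indices from the distribution $w/d$, and let $w_i'$ be $d/k$ times the number of occurrences of $i$.

The quantities $D'$, $g'$, and $G'$ defined by $w'$ are unbiased estimates of $D$, $g$, and $G$. The last two have mean square error at most $d^2/k\le\Delta$. So $D'+\|g'\|^2+\|G'\|_F^2$ has mean at most $5\Delta$, and it is at most $10\Delta$ with probability at least $1/2$. We repeat the sampling until this happens. Each attempt costs $O(kL+d(N+d^2))$ operations.

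Since $10\Delta\le1/16$, we then have $\|G'\|\le1/4$, $\|g'\|\le1/4$, and $R'\succeq S'-2D'I\succeq I/2$. By Lemma 2.1, every ellipsoid satisfying the sampled inequalities has volume at most $e^{220\Delta}\le1+\eta$ times that of $\mathcal E(B,c)$. In particular, those inequalities define a bounded set. $\square$

## 5 An Accelerated Refinement

We now show how to halve a small error $\Delta$ in about $d/\sqrt\Delta$ steps. We combine Nesterov's smoothing [19] with the accelerated proximal point method of Güler [7], in a form close to that of Monteiro and Svaiter [17]. As in [16], the proximal subproblems are solved by an unaccelerated method. Ours is a symmetric version of trial (iii).

### 5.1 A Convex Formulation

Suppose we have an inscribed ellipsoid whose volume is at least $e^{-\Delta}$ times the maximum. We assume $\Delta\le\Delta_0$, where $\Delta_0>0$ is a sufficiently small absolute constant. Throughout one refinement we use the local coordinates of this ellipsoid. The vectors $v^i$ are thus fixed, with $\|v^i\|\le1$, and a product with the matrix that they form, or with its transpose, costs $O(N+d^2)$ operations.

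The variable is now $X=(B,c)$ with $B$ symmetric, and $\|X\|^2:=\|B\|_F^2+\|c\|^2$. For $B\succ0$, the ellipsoid $c+B\mathcal B$ is inscribed exactly when all the convex functions
$$\phi_i(X):=\|Bv^i\|+\langle v^i,c\rangle$$
are at most $1$. Let $X_0:=(I,0)$, let $X^*=(B^*,c^*)$ represent the MVIE, and put $\phi^*:=-\log\det B^*\in[-\Delta,0]$.

**Lemma 5.1** *We have $\|X^*-X_0\|^2\le8\Delta$.*

*Proof.* Let $\lambda_j$ be the eigenvalues of $B^*$. The midpoint of $X_0$ and $X^*$ is feasible, so $\sum_j\log\frac{1+\lambda_j}2\le\sum_j\log\lambda_j$. Hence
$$\sum_j\log\frac{1+\lambda_j}{2\sqrt{\lambda_j}}\le\frac12\sum_j\log\lambda_j\le\frac\Delta2 .$$
Each term on the left is nonnegative and is small only when $\lambda_j$ is near $1$. There it equals $(1+o(1))(\lambda_j-1)^2/8$. Thus $\|B^*-I\|_F^2\le5\Delta$ if $\Delta_0$ is small.

Now apply the map $y\mapsto H(y-c^*)$ with $H:=(B^*)^{-1}$. The MVIE becomes $\mathcal B$, and the old ball becomes $h+H\mathcal B$ with $h:=-Hc^*$. John's theorem supplies unit vectors $e^k$ with $\langle e^k,y\rangle\le1$ on the image of $\mathcal P$, and weights $\pi_k>0$ with $\sum_k\pi_ke^k=0$ and $\sum_k\pi_ke^k(e^k)^T=I$. By Jensen's inequality,
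$$\langle e^k,(\log H)e^k\rangle\le\log\|He^k\|\le\log(1-\langle e^k,h\rangle).$$
Sum with the weights $\pi_k$ and use $\log(1+x)\le x-x^2/(2+2|x|)$. This gives
$$-\Delta\le\log\det H\le-\frac{\|h\|^2}{2+2\|h\|}.$$
Since $\|c^*\|\le\|B^*\|\,\|h\|$, we get $\|c^*\|^2\le3\Delta$ for small $\Delta_0$. $\square$

Set $p:=4dL/\Delta$. On the domain $B\succ0$, define the convex functions
$$\Psi(X):=\frac dp\log\sum_ie^{p(\phi_i(X)-1)},\qquad F(X):=\Psi(X)-\log\det B .$$
Let $\chi:=\max_i\phi_i(X)$. It is positive, since boundedness of $\mathcal P$ gives $\max_i\langle v^i,c\rangle\ge0$. The point $X/\chi$ is feasible, and $\Psi(X)\ge d(\chi-1)\ge d\log\chi$. Also $\Psi\le\Delta/4$ at feasible points. Consequently
$$F(X)\ge-\log\det(B/\chi)\ge\phi^*,\qquad F(X^*)\le\phi^*+\Delta/4,\qquad F(X_0)\le\Delta/4.\tag{11}$$
To halve the error, it suffices to find $X$ with $F(X)\le F(X^*)+\Delta/4$ and to return $X/\chi$.

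### 5.2 The Outer Iteration

Put $\tau_k:=(1+k\sqrt\Delta/2)^2$, $\sigma_k:=\tau_{k+1}-\tau_k$, and $K:=\lceil8/\sqrt\Delta\rceil$. Then $\sigma_k^2\le\Delta\tau_{k+1}$ and $25\le\tau_K\le26$.

**Algorithm 5.1** Halving the error.

Set $Z_0:=X_0$. For $k=0,\dots,K-1$:

1. Put $Y_k:=(\tau_kX_k+\sigma_kZ_k)/\tau_{k+1}$ and $\Theta_k(X):=F(X)+\|X-Y_k\|^2/(2\Delta)$.
2. By the method of Section 5.3, find $X_{k+1}$ with $\Theta_k(X_{k+1})\le\Theta_k(X_k)$ and $\|\nabla\Theta_k(X_{k+1})\|^2\le\Delta$.
3. Put $Z_{k+1}:=Z_k-\sigma_k\nabla F(X_{k+1})$.

Return $X_K/\max_i\phi_i(X_K)$.

**Lemma 5.2** *The algorithm returns an inscribed ellipsoid with at least $e^{-\Delta/2}$ times the maximum volume. Moreover, at each step $k$ we have $\Theta_k(X_k)-\inf\Theta_k=O(\Delta)$, and every $X=(B,c)$ with $\Theta_k(X)\le\Theta_k(X_k)$ satisfies*
$$\|X-Y_k\|=O(\Delta),\qquad\tfrac34I\preceq B\preceq\tfrac54I.\tag{12}$$

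*Proof.* Let $V_k:=\tau_k(F(X_k)-F(X^*))+\frac12\|Z_k-X^*\|^2$ and $Q:=\nabla F(X_{k+1})$. By convexity and the definition of $Y_k$,
$$\tau_{k+1}F(X_{k+1})-\tau_kF(X_k)-\sigma_kF(X^*)\le\tau_{k+1}\langle Q,X_{k+1}-Y_k\rangle+\sigma_k\langle Q,Z_k-X^*\rangle .$$
Adding the change in $\frac12\|Z_k-X^*\|^2$ and using $\sigma_k^2\le\Delta\tau_{k+1}$, we find
$$V_{k+1}-V_k\le\tau_{k+1}\Big(\langle Q,X_{k+1}-Y_k\rangle+\frac\Delta2\|Q\|^2\Big)\le\frac{\tau_{k+1}\Delta}2\|\nabla\Theta_k(X_{k+1})\|^2\le13\Delta^2 .$$
By (11) and Lemma 5.1, $V_0\le\frac{21}4\Delta$. So $V_k\le6\Delta$ for all $k\le K$ if $\Delta_0$ is small. In particular $F(X_K)-F(X^*)\le6\Delta/25<\Delta/4$, which proves the first claim.

The bound $V_k\le6\Delta$ and (11) also give $F(X_k)-\phi^*\le7\Delta$ and $\|Z_k-X^*\|\le5\sqrt\Delta$. Write $\rho_k:=\|X_k-X^*\|$ and $\lambda:=\sigma_k/\tau_{k+1}\le\sqrt\Delta$. Then
$$\|X_k-Y_k\|\le\lambda\rho_k+5\Delta,\qquad\|Y_k-X^*\|\le(1-\lambda)\rho_k+5\Delta .$$
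If $\Theta_k(X)\le\Theta_k(X_k)$, then $\|X-Y_k\|^2\le\|X_k-Y_k\|^2+14\Delta^2$. Therefore
$$\|X-Y_k\|\le\lambda\rho_k+9\Delta,\qquad\|X-X^*\|\le\rho_k+14\Delta .$$
Applying the second inequality at the earlier steps shows that $\rho_k\le\sqrt{8\Delta}+14K\Delta=O(\sqrt\Delta)$. Together with Lemma 5.1, this proves (12) for small $\Delta_0$. Finally,
$$\Theta_k(X_k)-\inf\Theta_k\le7\Delta+\|X_k-Y_k\|^2/(2\Delta)=O(\Delta).\qquad\square$$

The assertions about step $k$ use only the steps already completed, so they are available when we compute $X_{k+1}$.

### 5.3 The Inner Iteration

Fix $k$, write $\Theta:=\Theta_k$, and start from $X=X_k$. Let $(J,f):=\nabla\Theta(X)$, with $J$ symmetric. An *inner step* draws $\xi$ uniformly from $\{\pm d^{-1/2}\}^d$ and computes
$$z:=J\xi,\qquad\gamma:=\sqrt{\|z\|^2+\|f\|^2/d},\qquad\nu:=\max\{1,\gamma\sqrt d\},\qquad t:=\frac{\epsilon_0\Delta}{L^2\nu},$$
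$$M:=-\tfrac12(z\xi^T+\xi z^T),\qquad E:=(M,-f/d).$$
Here $\epsilon_0\in(0,1/4]$ is a sufficiently small absolute constant. The step moves to $X+tE$ if this decreases $\Theta$, and otherwise stays at $X$. All inner iterates thus satisfy (12). We have
$$\langle\nabla\Theta(X),E\rangle=-\gamma^2,\qquad\|E\|\le\gamma,\qquad t\gamma\le\frac{\epsilon_0\Delta}{L^2\sqrt d}.\tag{13}$$
In particular, the matrix component is at least $I/2$ on the segment from $X$ to $X+tE$.

**Lemma 5.3** *With probability at least $1/8$, an inner step decreases $\Theta$ by*
$$\Omega\Big(\frac\Delta{dL^2}\min\{1,\|\nabla\Theta(X)\|^2\}\Big).$$

*Proof.* In this proof let $u^i:=Bv^i/\|Bv^i\|$ and $\mu:=\sqrt{10L/d}$. Let $w_i$ be proportional to $e^{p\phi_i(X)}$, with $\sum_iw_i=d$. By Lemma 3.3(a), with probability at least $1/8$,
$$\|J\|_F\le2\sqrt d\,\|z\|,\qquad|\langle u^i,\xi\rangle|\le\mu,\qquad|\langle v^i,\xi\rangle|\le\mu\|v^i\|\quad\text{for all }i .$$
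Assume that this event occurs. Then $\|J\|\le2\nu$ and $d\gamma^2\ge\frac14\|\nabla\Theta(X)\|^2$.

Let $W:=\sum_iw_iv^i(v^i)^T/\|Bv^i\|$. The matrix component of $\nabla\Psi(X)$ is $\frac12(BW+WB)$. By (12), it differs from $J$ by $O(1)$ in operator norm. Its quadratic form at a leading unit eigenvector of $W$ is at least $\frac34\|W\|$. Hence $\|W\|=O(\nu)$.

Define
$$\omega_i:=|\langle v^i,z\rangle|+|\langle v^i,Bz\rangle|+|\langle v^i,f/\sqrt d\rangle|+|\langle v^i,\gamma\xi\rangle| .$$
The four vectors paired with $v^i$ have norm at most $\frac54\gamma$. Using also $\|Bv^i\|\le\frac54$, we get
$$\omega_i\le5\gamma\|v^i\|,\qquad\sum_i\frac{w_i\omega_i^2}{\|Bv^i\|}=O(\nu\gamma^2),\qquad\sum_iw_i\omega_i^2=O(\nu\gamma^2).\tag{14}$$

The derivative of $\phi_i$ in the direction $E$ is $\ell_i:=\langle u^i,Mv^i\rangle-\langle v^i,f\rangle/d$. Since $|\langle u^i,z\rangle|\,\|v^i\|\le\frac43|\langle v^i,Bz\rangle|$ and $\mu\ge d^{-1/2}$, we have $|\ell_i|\le\mu\omega_i$. Also $\|Mv^i\|\le\omega_i$. The inequality $\|x+y\|\le\|x\|+(\langle x,y\rangle+\frac12\|y\|^2)/\|x\|$ now gives
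$$\phi_i(X+tE)-\phi_i(X)\le\delta_i:=t\ell_i+t^2\omega_i^2/\|Bv^i\| .$$
As $\omega_i/\|Bv^i\|\le7\gamma$ and $t\gamma\le\mu$, we have $|\delta_i|\le8t\mu\omega_i$. By (13) and (14), $p|\delta_i|\le40p\mu t\gamma=O(\epsilon_0)$, which is at most $1$ for small $\epsilon_0$. So (7) and (14) yield
$$\Psi(X+tE)-\Psi(X)\le t\langle\nabla\Psi(X),E\rangle+O\big(t^2\gamma^2\nu(1+p\mu^2)\big).$$

The other two terms of $\Theta$ have second derivatives of norm $O(1/\Delta)$ on the segment, and $p\mu^2=40L^2/\Delta$. Therefore
$$\Theta(X+tE)-\Theta(X)\le-t\gamma^2+O(t^2\gamma^2\nu L^2/\Delta)=-t\gamma^2(1-O(\epsilon_0))\le-t\gamma^2/2 .$$
Finally, $t\gamma^2\ge\epsilon_0\Delta\min\{1,d\gamma^2\}/(dL^2)$. $\square$

After every $d$ inner steps we form the whole gradient, and we stop if $\|\nabla\Theta(X)\|^2\le\Delta$.

**Lemma 5.4** *The inner iteration stops after an expected number $O(d(N+d^2)L^2\log(m/\Delta))$ of operations.*

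*Proof.* Let $\Gamma:=\Theta(X)-\inf\Theta$, which is $O(\Delta)$ by Lemma 5.2. Strong convexity gives $\|\nabla\Theta(X)\|^2\ge2\Gamma/\Delta$. By Lemma 5.3, each step multiplies the expectation of $\Gamma$ by at most $1-\Omega(1/(dL^2))$.

No step can decrease $\Theta$ by more than $\Gamma$. Lemma 5.3 therefore also shows that $\|\nabla\Theta(X)\|^2>\Delta$ forces $\Gamma=\Omega(\Delta^2/(dL^2))$. By Markov's inequality, the stopping condition fails after $j$ steps with probability at most $O(dL^2/\Delta)\exp(-\Omega(j/(dL^2)))$. The expected number of steps is thus $O(dL^2\log(m/\Delta))$.

We maintain $B$, $B^{-1}$, $c$, and the numbers $\|Bv^i\|^2$ and $\langle v^i,c\rangle$. Then $J\xi$ and $f$ require a constant number of matrix-vector products. The new values of $\|Bv^i\|^2$ follow from the inner products of $v^i$ with $z$, $\xi$, $Bz$, and $B\xi$. The inverse and the determinant follow from the rank-two update formulas. So a step costs $O(N+d^2)$ operations, while initialization and a whole gradient each cost $O(d(N+d^2))$. $\square$

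### 5.4 The Complexity Bounds

**Theorem 5.1** *Given a polytope $\mathcal P\subset\mathbb R^d$ defined by $m$ inequalities with $N$ nonzero coefficients, an interior point of asymmetry $\alpha$, and $\eta\in(0,1]$, a randomized algorithm computes a $(1+\eta)$-approximation of $\mathrm{MVIE}(\mathcal P)$ in an expected number*
$$O\!\left(d\,(N+d^2)\,(\log\alpha+\eta^{-1/2})\log^4(m/\eta)\right)$$
*of operations. Its output is always correct.*

*Proof.* Run Algorithm 4.1 with the constant tolerance $e^{\Delta_0}-1$. Then apply Algorithm 5.1 with $\Delta=\Delta_0,\Delta_0/2,\dots$ as long as $\Delta>\log(1+\eta)$. Each change of local coordinates costs $O(d(N+d^2))$ operations. Correctness follows from Theorem 4.1 and Lemma 5.2, since every stopping condition is checked exactly.

By Lemma 5.4, one refinement costs $O(\Delta^{-1/2}d(N+d^2)L^2\log(m/\Delta))$ expected operations. Every value of $\Delta$ used exceeds $\eta/2$, and the numbers $\Delta^{-1/2}$ grow geometrically. Adding (10) for the first call gives the bound. $\square$

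**Corollary 5.1** *Let $\mathcal A\subset\mathbb R^d$ consist of $m$ points whose affine hull is $\mathbb R^d$, and let $\eta\in(0,1]$. A $(1+\eta)$-approximation of $\mathrm{MVEE}(\mathcal A)$ can be computed in $O(md^2\eta^{-1/2}\log^4(m/\eta))$ expected operations. In $O(md^2\eta^{-1}\log^4m)$ expected operations, one can compute a set $\mathcal X\subseteq\mathcal A$ of $O(d^2/\eta)$ points and an ellipsoid that is a $(1+\eta)$-approximation of both $\mathrm{MVEE}(\mathcal A)$ and $\mathrm{MVEE}(\mathcal X)$.*

*Proof.* Append a coordinate $1$ to each point to obtain $q^1,\dots,q^m\in\mathbb R^{d+1}$. If an origin-centered ellipsoid is a $(1+\eta)$-approximation of $\mathrm{MVEE}(\{\pm q^i\})$, then its section by the hyperplane $y_{d+1}=1$ is a $(1+\eta)$-approximation of $\mathrm{MVEE}(\mathcal A)$ ([10]; see [22, Section 2]).

Apply Theorem 5.1 to $\{x:|\langle q^i,x\rangle|\le1\text{ for all }i\}$ with $x^0=0$ and $\alpha=1$. By symmetry and convexity, the resulting ellipsoid remains inscribed when it is moved to the origin. Polarity exchanges the centered inscribed ellipsoids of this polytope with the centered ellipsoids enclosing $\{\pm q^i\}$, and it inverts volume ratios. The polar ellipsoid is therefore the required approximation.

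For the second claim, use Corollary 4.1 instead. Let $\mathcal X$ consist of the points for which either of the two inequalities is selected, and apply the same argument to $\mathcal X$. $\square$

## 6 Final Remarks

In our bounds, the only price for the lack of symmetry is the term $\log\alpha$, which measures the quality of the starting point and is paid once, in the first stage. After that stage the inscribed and enclosing problems are solved at the same cost. The factor $d$ saved over Khachiyan's method comes from trial (iii). It updates the ellipsoid by a matrix of rank one, as his step does, but it changes all the weights (5) at once.

We have not optimized constants or logarithms, and we have made no numerical experiments. Since the analysis of Algorithm 4.1 uses only the decrease of $\Phi_p$, any improvement of its trial steps by a line search preserves the iteration bound.

Three questions remain open. We do not know a deterministic rule that finds the directions of Lemma 3.3 at comparable cost. Our results are for the real number model, and the precision needed by the updates has not been analyzed. Finally, we do not know how far the factor $\eta^{-1/2}$ can be reduced while the dependence on the dimensions stays near $md^2$.
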